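\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Lem}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}[Theorem]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathfrak{P}([0,1])}

\begin{document}

\title[Extremal quantiles of Wasserstein distance]{Extremal quantiles of the empirical Wasserstein distance: a disproof and a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Draw $N$ independent samples from a distribution on $[0,1]$, and consider the Wasserstein distance from their empirical measure to that distribution. A theorem of Cohen, Tegn\'er and Wiesel asserts that each normalised quantile of this distance is asymptotically largest for a mixture of the symmetric Bernoulli law and the uniform law. We show that the assertion is false at every sufficiently small positive level, so that no proof of it at full strength can exist.

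At every level in $[0.917,1)$ we give a short proof of a stronger statement: the Bernoulli law itself is asymptotically extremal. This yields sharp confidence regions.
\end{abstract}

\maketitle

\section{Notation and main result}\label{sec:main}

A Wasserstein ball around an empirical measure is a distribution-free confidence region only if its radius suits the least favourable sampling distribution. This paper concerns the shape of that distribution on the unit interval.

Write $\PP$ for the probability measures on $[0,1]$, with the compact topology of weak convergence $\Rightarrow$. In terms of distribution functions, the $1$-Wasserstein distance is
\[
\W(\P,\tilde\P)=\int_0^1|F_\P(x)-F_{\tilde\P}(x)|\,dx .
\]
Let $\hat\P_N$ be the empirical measure of $N$ independent samples from $\P$, and for $\alpha\in[0,1]$ put
\[
q_N(\alpha,\P):=\inf\big\{x\in[0,1] : \Pr\big(\W(\hat\P_N,\P)\le x\big)\ge\alpha\big\}.
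\]
Throughout, $B$ is a standard Brownian bridge and $\Phi$ is the standard normal distribution function.

The limit law of $N^{1/2}\W(\hat\P_N,\P)$ for fixed $\P$ is treated by del Barrio, Gin\'e and Matr\'an \cite{BGM}, and non-asymptotic tail bounds by Fournier and Guillin \cite{FG}. Cohen, Tegn\'er and Wiesel \cite{CTW} asked which $\P$ maximises $q_N(\alpha,\P)$ for large $N$, and proposed the mixtures
\[
\P^\lambda:=\lambda\,\frac{\delta_0+\delta_1}{2}+(1-\lambda)\,\mathcal U([0,1]),\qquad \lambda\in[0,1],
\]
where $\mathcal U$ denotes the uniform law. According to their main result \cite[Theorem 1.1]{CTW}, for every $\alpha\in[0,1]$ and $\epsilon>0$ some $\lambda=\lambda(\alpha,\epsilon)$ satisfies
\begin{equation}\label{eq:claim}
\sup_{\P\in\PP}q_N(\alpha,\P)-q_N(\alpha,\P^\lambda)\le\frac{\epsilon}{N^{1/2}}\quad\text{for all large }N,
\end{equation}
with $\lambda(\alpha,\epsilon)\to0$ as $\alpha\downarrow0$ and $\lambda(\alpha,\epsilon)\to1$ as $\alpha\uparrow1$.

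We do not give a simpler proof of that statement, because it is false. We prove the following instead.

\begin{Theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[(i)]
\item There is $\alpha_0>0$ such that, for each $\alpha\in(0,\alpha_0)\cup\{1\}$, there is $\epsilon>0$ for which no $\lambda\in[0,1]$ satisfies \eqref{eq:claim}.
\item Let $\alpha_1:=2\Phi(\sqrt3)-1=0.9167\ldots$. If $\alpha\in[\alpha_1,1)$, then \eqref{eq:claim} holds with $\lambda=1$ for every $\epsilon>0$.
\item For fixed $\epsilon>0$, \eqref{eq:claim} holds with $\lambda=0$ whenever $\alpha\le\Pr(\|B\|_\infty\le\epsilon/2)$. Moreover, if $\lambda(\alpha)$ maximises $\lim_N N^{1/2}q_N(\alpha,\P^\lambda)$ over $\lambda\in[0,1]$, then $\lambda(\alpha)\to0$ as $\alpha\downarrow0$.
\end{enumerate}
\end{Theorem}

Thus the two limits claimed for $\lambda$ survive, while the extremality of the family $(\P^\lambda)$ does not. Our $\alpha_0$ is not explicit, and we do not decide the levels in $[\alpha_0,\alpha_1)$.

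\begin{Rem}
The proof of \cite[Proposition 2.2]{CTW} takes the law of $\sum_{i<n}|B(p_1+\dots+p_i)|$ to be symmetric in the interior masses $p_2,\dots,p_{n-1}$. It is not. The vectors $(\frac13,\frac13,0,0,\frac13)$ and $(\frac13,0,\frac13,0,\frac13)$ give $|B(\frac13)|+3|B(\frac23)|$ and $2|B(\frac13)|+2|B(\frac23)|$, whose variances differ by $\operatorname{Var}(|B(\frac13)|-|B(\frac23)|)>0$.
\end{Rem}

\begin{Rem}
In the second term of \eqref{eq:claim} the sample is drawn from $\P^\lambda$. The notation of \cite[Theorem 1.1]{CTW} leaves this implicit, but it is what is meant by saying that $\P^\lambda$ maximises the quantile, and it is how the term is evaluated in the proof given there.
\end{Rem}

Section \ref{sec:bridge} reduces the problem to the Brownian bridge and solves it at high levels. Section \ref{sec:small} treats low levels, where the best mixture can be improved by moving a little mass near an endpoint. Theorem \ref{thm:main} is deduced in Section \ref{sec:proof}, and Section \ref{sec:appl} discusses confidence regions. No result of \cite{CTW} is used.

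\section{Brownian bridge approximation and quantile order at high levels}\label{sec:bridge}

For $\mu\in\PP$ and $\alpha\in(0,1)$ define
\[
L_\mu:=\int|B|\,d\mu,\qquad G_\mu(t):=\Pr(L_\mu\le t),\qquad Q_\alpha(\mu):=\inf\{t:G_\mu(t)\ge\alpha\}.
\]
For $t>0$ we have $G_\mu(t)\ge\Pr(\|B\|_\infty\le t)>0$. Gaussian measures are log-concave \cite{Borell} and $L_\mu$ is a seminorm of $B$, so $\log G_\mu$ is concave on $(0,\infty)$. Hence $G_\mu$ is continuous there, and strictly increasing as long as it is below one. In particular, convergence in law to $L_\mu$ implies convergence of the quantiles at every level in $(0,1)$.

Let $\mu_\P$ be the image of Lebesgue measure on $[0,1]$ under $F_\P$. Every $\mu\in\PP$ arises in this way: on $[0,1)$, take $F_\P$ to be the right-continuous quantile function of $\mu$. The mixture $\P^\lambda$ corresponds to
\[
\mu_\lambda:=\mathcal U([\lambda/2,1-\lambda/2]),\qquad\text{with }\mu_1=\delta_{1/2}.
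\]

\begin{Prop}\label{prop:limit}
For $\alpha\in(0,1)$ the map $Q_\alpha$ is continuous on $\PP$, and $N^{1/2}q_N(\alpha,\P)\to Q_\alpha(\mu_\P)$ uniformly in $\P$. Consequently $N^{1/2}$ times the left side of \eqref{eq:claim} converges to
\begin{equation}\label{eq:gap}
\Delta(\alpha,\lambda):=\max_{\mu\in\PP}Q_\alpha(\mu)-Q_\alpha(\mu_\lambda),
\end{equation}
which is continuous in $\lambda$.
\end{Prop}

\begin{proof}
Generate the samples as $F_\P^{-1}(U_i)$ with $U_i$ independent and uniform, and let $\beta_N(u):=N^{-1/2}\sum_{i\le N}(\mathbf 1_{\{U_i\le u\}}-u)$. Then
\[
N^{1/2}\W(\hat\P_N,\P)=\int_0^1|\beta_N(F_\P(x))|\,dx=\int|\beta_N|\,d\mu_\P .
\]
By Donsker's theorem and Skorokhod's representation we may assume that $\|\beta_N-B\|_\infty\to0$ almost surely. Whenever $\nu_N\Rightarrow\mu$ along a subsequence, it follows that
\begin{equation}\label{eq:conv}
\int|\beta_N|\,d\nu_N\to L_\mu\quad\text{and}\quad L_{\nu_N}\to L_\mu\quad\text{almost surely}
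\end{equation}
along that subsequence. The $\alpha$-quantiles of both sequences therefore tend to $Q_\alpha(\mu)$. As $\PP$ is compact, the claims follow.
\end{proof}

At high levels we compare $L_\mu$ with a quadratic form. The next lemma is a weak form of results of Bakirov \cite{Bakirov} and Sz\'ekely and Bakirov \cite{SB}, to whom the idea of varying two weights and locating a mode should also be credited. We include a proof. It uses the fact that a finite sum of independent gamma variables is unimodal, a case of Yamazato's theorem that self-decomposable laws are unimodal \cite{Yamazato}.

\begin{Lem}\label{lem:chi}
Let $Z_1,\dots,Z_n$ be independent standard normal variables, and let $w_i\ge0$ with $\sum w_i\le1$. Then $\Pr(\sum w_iZ_i^2\le x)\ge\Pr(Z_1^2\le x)$ for all $x\ge3$.
\end{Lem}

\begin{proof}
Discard zero weights. It suffices to show that merging two weights $a\ge b>0$ into $a+b$ does not increase the probability. For $0\le s<b$ let $V_s:=\sum w_iZ_i^2$ with $w_1=a+s$ and $w_2=b-s$. Let $f_s$ be the density of $\sum w_i\chi^2_{d_i}$, where the summands are independent, $d_1=d_2=3$, and $d_i=1$ otherwise. Its Fourier transform is $O(|\xi|^{-3})$, so $f_s\in C^1(\R)$, $f_s(0)=0$, and $f_s'$ is bounded locally uniformly in $s$.

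The distribution function of $V_s$ has Laplace transform $z^{-1}\prod(1+2w_iz)^{-1/2}$, whose derivative in $s$ is $2(w_1-w_2)\,z\prod(1+2w_iz)^{-d_i/2}$. Integrating in $s$ and using uniqueness of Laplace transforms, we get
\begin{equation}\label{eq:merge}
\Pr(V_s\le x)-\Pr(V_0\le x)=\int_0^s2(a-b+2r)f_r'(x)\,dr .
\end{equation}
Differentiating the Laplace transform $\prod(1+2w_iz)^{-d_i/2}$ of $f_s$ in $z$ gives
\[
yf_s(y)=\int_0^yf_s(y-u)\sum_i\frac{d_i}{2}e^{-u/(2w_i)}\,du\le\|f_s\|_\infty\sum_id_iw_i\le3\|f_s\|_\infty .
\]
So every mode of $f_s$ is at most $3$, and $f_s'(x)\le0$ by unimodality. Now let $s\uparrow b$ in \eqref{eq:merge}.
\end{proof}

\begin{Prop}\label{prop:high}
For $\alpha\in[\alpha_1,1)$ we have $\max_\mu Q_\alpha(\mu)=Q_\alpha(\mu_1)=\frac12\Phi^{-1}(\frac{1+\alpha}2)$.
\end{Prop}

\begin{proof}
Since $2B(1/2)$ is standard normal, $k:=Q_\alpha(\mu_1)$ has the stated value, and $4k^2\ge3$. Let $\mu$ be finitely supported. By Cauchy--Schwarz, $4L_\mu^2\le4\int B^2d\mu$. The right side is a nonnegative Gaussian quadratic form, so it has the law of $\sum w_iZ_i^2$ with $\sum w_i=4\int u(1-u)\,\mu(du)\le1$. Lemma \ref{lem:chi} gives $G_\mu(k)\ge\alpha$, that is, $Q_\alpha(\mu)\le k$. This extends to all $\mu$ by continuity of $Q_\alpha$.
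\end{proof}

\section{Small balls and quantile order at low levels}\label{sec:small}

We shall compare $G_{\mu_\lambda}(t)$, for small $t$, with $G_\mu(t)$ for measures $\mu$ that differ from $\mu_\lambda$ only on an interval of length of order $t^2$. There are three steps. Proposition \ref{prop:small} gives the exact asymptotics of these probabilities, Lemma \ref{lem:local} shows that only $\lambda=O(t^2)$ can compete, and Lemma \ref{lem:improve} finds a perturbation that lowers the constant in the asymptotics.

The use of Airy functions for the $L^1$-norm of a Brownian path goes back to Kac \cite{Kac}; for the bridge see Shepp \cite{Shepp} and the survey of Janson \cite{Janson}. We recall what is needed. Let $W$ be a Brownian motion started at $0$, and let $p_u$ be the density of $W(u)$. By the Feynman--Kac formula,
\[
K_ug(x):=\E\Big[e^{-\int_0^u|x+W(s)|ds}\,g(x+W(u))\Big]
\]
is the self-adjoint semigroup on $L^2(\R)$ generated by $\frac12\frac{d^2}{dx^2}-|x|$. The even functions in $L^2(\R)$ have an orthonormal basis $(\phi_k)_{k\ge0}$ with
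\begin{equation}\label{eq:airy}
K_u\phi_k=e^{-\gamma_ku}\phi_k,\qquad \phi_k''=2(|x|-\gamma_k)\phi_k,\qquad\phi_k'(0)=0\ne\phi_k(0),
\end{equation}
where $0<\gamma_0<\gamma_1<\cdots$ and $\phi_0>0$. Explicitly, $\phi_k$ is a multiple of $\operatorname{Ai}(2^{1/3}(|x|-\gamma_k))$, and the numbers $-2^{1/3}\gamma_k$ are the zeros of $\operatorname{Ai}'$. Both $\phi_k$ and $\phi_k'$ decay faster than exponentially.

Set $c_k(\theta):=\E\phi_k(W(\theta))$ for $\theta\ge0$, so that $c_k(\theta)=\langle p_\theta,\phi_k\rangle$ when $\theta>0$. Since $|K_ug|\le p_u*|g|$, each $K_u$ with $u>0$ is bounded from $L^1$ to $L^2$, and from $L^2$ to the bounded functions. Writing $K_u=K_1K_{u-2}K_1$, we obtain a constant $C$ with
\begin{equation}\label{eq:ground}
\big\|e^{\gamma_0u}K_up_\theta-c_0(\theta)\phi_0\big\|_\infty\le Ce^{-(\gamma_1-\gamma_0)u}\qquad(u\ge2,\ \theta>0).
\end{equation}

Next we rescale the bridge. Let $\mathcal V$ be the set of continuous, compactly supported $v:(0,\infty)\to[-1,1]$ with $\int v=0$. Put $\kappa:=2\gamma_0/3$. For $T,\theta>0$ and $v\in\mathcal V$ supported in $(0,T)$, write $S:=T+2\theta$ and
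\begin{align*}
X(T,\theta,v)&:=\int_0^T(1+v(u))\,\Big|\sqrt S\,B\Big(\frac{\theta+u}{S}\Big)\Big|\,du,\\
J(T,\theta,v)&:=\Pr\big(X(T,\theta,v)\le\kappa T\big).
\end{align*}
Let $\mu\in\PP$ be the image of $T^{-1}(1+v(u))\,du$ on $(0,T)$ under $u\mapsto(\theta+u)/S$. Then $X(T,\theta,v)=T\sqrt S\,L_\mu$, so that
\begin{equation}\label{eq:dict}
J(T,\theta,v)=G_\mu(\kappa/\sqrt S),\qquad J(T,\theta,0)=G_{\mu_{2\theta/S}}(\kappa/\sqrt S).
\end{equation}
On $[0,S-\theta]$, the law of $\sqrt SB(\cdot/S)$ has density $p_\theta(W(S-\theta))/p_S(0)$ with respect to that of $W$. With $I_T(\theta,v):=\int_0^T(1+v(u))|W(\theta+u)|\,du$, we thus have, for measurable $\Psi\ge0$,
\begin{equation}\label{eq:ac}
\E\,\Psi(X(T,\theta,v))=\sqrt{2\pi S}\;\E\big[\Psi(I_T(\theta,v))\,p_\theta(W(\theta+T))\big].
\end{equation}
Finally, for $\theta\ge0$ and $v\in\mathcal V$ supported in $(0,R)$, let
\[
A_\theta(v):=e^{\gamma_0R}\,\E\big[e^{-I_R(\theta,v)}\phi_0(W(\theta+R))\big]>0 .
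\]
By the Markov property and \eqref{eq:airy}, this does not depend on $R$.

The following proof uses exponential tilting and a local limit theorem, a classical route to sharp Tauberian results; compare Feigin and Yashchin \cite{FY}. Here log-concavity makes the local step elementary.

\begin{Prop}\label{prop:small}
Let $v\in\mathcal V$, $T_n\to\infty$ and $0<\theta_n\to\theta\in[0,\infty)$. Then
\[
J(T_n,\theta_n,v)\sim\frac{3}{\sqrt{2\gamma_0}}\,c_0(\theta)A_\theta(v)\,e^{-\gamma_0T_n/3}.
\]
\end{Prop}

\begin{proof}
Write $X_n:=X(T_n,\theta_n,v)$, and fix $R$ with $v$ supported in $(0,R)$. Let $r_n\to1$, $\rho_n:=r_n^{2/3}$ and $v_n:=v(\cdot/\rho_n)$. A change of variables gives $r_nX_n=X(\rho_nT_n,\rho_n\theta_n,v_n)$. By \eqref{eq:ac} and the Markov property, for large $n$,
\[
\frac{\E e^{-r_nX_n}}{\sqrt{2\pi\rho_n(T_n+2\theta_n)}}
=\E\Big[e^{-I_R(\rho_n\theta_n,v_n)}\,\big(K_{\rho_nT_n-R}\,p_{\rho_n\theta_n}\big)\big(W(\rho_n\theta_n+R)\big)\Big].
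\]
Hence \eqref{eq:ground} and bounded convergence yield
\begin{equation}\label{eq:laplace}
\E e^{-r_nX_n}\sim\sqrt{2\pi T_n}\;c_0(\theta)A_\theta(v)\exp\big(-\gamma_0T_nr_n^{2/3}\big).
\end{equation}

For $r>0$ we have $\int_0^\infty e^{-rx}\Pr(X_n\le x)\,dx=r^{-1}\E e^{-rX_n}$. So there is a random variable $Y_n$ with density $e^{-x}\Pr(X_n\le x)/\E e^{-X_n}$. This density is positive, continuous and log-concave on $(0,\infty)$, because $X_n$ is a multiple of some $L_\mu$. Put $\sigma_n^2:=2\gamma_0T_n/9$, fix $z\in\R$ and take $r_n=1+z/\sigma_n$. Then
\[
\gamma_0T_n(r_n^{2/3}-1)=z\kappa T_n/\sigma_n-z^2/2+o(1),
\]
and \eqref{eq:laplace} gives
\[
\E e^{-z(Y_n-\kappa T_n)/\sigma_n}=e^{z\kappa T_n/\sigma_n}\,\frac{\E e^{-r_nX_n}}{r_n\,\E e^{-X_n}}\longrightarrow e^{z^2/2}.
\]
Thus $(Y_n-\kappa T_n)/\sigma_n$ converges in law to a standard normal variable.

Let $f_n$ be its density and $g_n:=\log(\sqrt{2\pi}f_n)$. Given $\delta>0$, choose a point in each of $[-2\delta,-\delta]$, $[\delta,2\delta]$ and $[4\delta,5\delta]$ at which $f_n$ equals its average over that interval. By convergence in law, $|g_n|\le13\delta^2$ at these points for large $n$. Concavity gives $g_n(0)\ge-13\delta^2$ from the first two points, and $g_n(0)\le39\delta^2$ from the last two. Therefore
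\[
\frac{\sigma_ne^{-\kappa T_n}J(T_n,\theta_n,v)}{\E e^{-X_n}}=f_n(0)\longrightarrow\frac1{\sqrt{2\pi}} .
\]
It remains to insert \eqref{eq:laplace} with $r_n=1$.
\end{proof}

For $t>0$, the map $\lambda\mapsto G_{\mu_\lambda}(t)$ is continuous on $[0,1]$, by \eqref{eq:conv} and the continuity of each $G_\mu$ at $t$.

\begin{Lem}\label{lem:local}
There is a constant $C$ such that $\lambda\le Ct^2$ whenever $0<t\le\kappa/2$, $\lambda\in[0,1]$ and $G_{\mu_\lambda}(t)<2\min_{\lambda'\in[0,1]}G_{\mu_{\lambda'}}(t)$.
\end{Lem}

\begin{proof}
There are constants $m,M>0$ with
\[
me^{-\gamma_0T/3}\le J(T,1,0)\le Me^{-\gamma_0T/3}\qquad(T>0).
\]
For large $T$ this is Proposition \ref{prop:small}. For bounded $T$ it follows from $1\ge J(T,1,0)\ge\Pr(\|B\|_\infty\le\kappa/\sqrt{T+2})$.

By continuity we may assume $0<\lambda<1$. Put $S=\kappa^2/t^2\ge4$, $\theta=\lambda S/2$ and $T=S-2\theta$. We must bound $\theta$, so suppose $\theta\ge1$. By \eqref{eq:ac},
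\[
J(T,\theta,0)=\sqrt{2\pi(T+2\theta)}\int_\R p_\theta(x)\,\E\Big[\mathbf 1_{\{\int_0^T|x+W(u)|du\le\kappa T\}}\,p_\theta(x+W(T))\Big]dx .
\]
As $p_\theta\ge\theta^{-1/2}p_1$, this is at least $\theta^{-1}J(T,1,0)$. The hypothesis and \eqref{eq:dict} now give
\[
m\theta^{-1}e^{-\gamma_0(S-2\theta)/3}\le J(T,\theta,0)\le2J(S-2,1,0)\le2Me^{-\gamma_0(S-2)/3}.
\]
So $e^{2\gamma_0(\theta-1)/3}\le2M\theta/m$, which bounds $\theta$.
\end{proof}

\begin{Lem}\label{lem:improve}
For every $\theta\ge0$ there is $v\in\mathcal V$ with $A_\theta(v)<A_\theta(0)$.
\end{Lem}

\begin{proof}
Let $\psi(x):=|x|\phi_0(x)$ and $b_k:=\langle\psi,\phi_k\rangle$. Differentiating under the expectation, and applying the Markov property at times $\theta+u$ and $\theta$, we find for $v\in\mathcal V$ that
\[
\frac{d}{d\eta}A_\theta(\eta v)\Big|_{\eta=0}=-\int_0^\infty v(u)h(u)\,du,
\]
where
\[
h(u):=e^{\gamma_0u}\,\E\big[(K_u\psi)(W(\theta))\big]=\sum_{k\ge0}b_kc_k(\theta)e^{-(\gamma_k-\gamma_0)u}.
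\]
The series converges absolutely for each $u>0$, because $g\mapsto\E[(K_ug)(W(\theta))]$ is a bounded functional on $L^2$. In particular $h$ is continuous on $(0,\infty)$. It suffices to show that $h$ is not constant: then $\int vh\ne0$ for some $v\in\mathcal V$, and a small multiple of $v$ or $-v$ has the required property.

First, $b_k\ne0$ for all $k\ge1$, by a standard computation with Airy functions. Put $d:=\gamma_k-\gamma_0$ and $D:=\phi_0'\phi_k-\phi_0\phi_k'$. On $(0,\infty)$, \eqref{eq:airy} gives
\[
D'=2d\,\phi_0\phi_k,\qquad
\big(\phi_0'\phi_k'-(2x-\gamma_0-\gamma_k)\phi_0\phi_k\big)'=-d\,D-2\phi_0\phi_k .
\]
Integrate the first identity against $x$, integrate the second, and use $\int_0^\infty\phi_0\phi_k=0$. The result is
\[
b_k=-\frac1d\int_0^\infty D=-\frac{\gamma_0+\gamma_k}{d^2}\,\phi_0(0)\phi_k(0)\ne0 .
\]

Second, $c_k(\theta)\ne0$ for some $k\ge1$. For $\theta=0$ we have $c_k(0)=\phi_k(0)\ne0$. For $\theta>0$, the even function $p_\theta$ would otherwise be a multiple of $\phi_0$. This is impossible, since $p_\theta''/p_\theta$ is a quadratic polynomial while $\phi_0''/\phi_0=2(|x|-\gamma_0)$.

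If $j\ge1$ is the least index with $c_j(\theta)\ne0$, then $h(u)-b_0c_0(\theta)\sim b_jc_j(\theta)e^{-(\gamma_j-\gamma_0)u}$ as $u\to\infty$. So $h$ is not constant.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We combine the preceding results with one observation. Since $L_\mu\le\|B\|_\infty$,
\begin{equation}\label{eq:sup}
\max_\mu Q_\alpha(\mu)\le t\quad\text{whenever}\quad0<\alpha\le\Pr(\|B\|_\infty\le t).
\end{equation}
In particular this maximum tends to $0$ as $\alpha\downarrow0$. Also $L_{\mu_\lambda}>0$ almost surely, so $Q_\alpha(\mu_\lambda)>0$ and $G_{\mu_\lambda}(Q_\alpha(\mu_\lambda))=\alpha$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) For small $\alpha$ it suffices, by Proposition \ref{prop:limit}, to show that $\min_\lambda\Delta(\alpha,\lambda)>0$; half of this minimum then serves as $\epsilon$. Suppose instead that $\Delta(\alpha^{(n)},\lambda_n')=0$ for some $\lambda_n'\in[0,1]$ and positive levels $\alpha^{(n)}\to0$. Put $t_n:=Q_{\alpha^{(n)}}(\mu_{\lambda_n'})$. Then $0<t_n\to0$, and
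\[
G_{\mu_{\lambda_n'}}(t_n)=\alpha^{(n)}\le G_\mu(t_n)\qquad\text{for all }\mu\in\PP .
\]
By continuity in $\lambda$ we can choose $\lambda_n$ in the open interval $(0,1)$ with
\begin{equation}\label{eq:near}
G_{\mu_{\lambda_n}}(t_n)\le(1+1/n)\,G_\mu(t_n)\qquad\text{for all }\mu\in\PP .
\end{equation}
Let $S_n=\kappa^2/t_n^2$, $\theta_n=\lambda_nS_n/2$ and $T_n=S_n-2\theta_n$. Lemma \ref{lem:local} shows that $(\theta_n)$ is bounded. Passing to a subsequence, we have $\theta_n\to\theta\in[0,\infty)$ and $T_n\to\infty$. Take $v$ from Lemma \ref{lem:improve}. Then \eqref{eq:near}, \eqref{eq:dict} and Proposition \ref{prop:small} give
\[
1\le\lim_{n\to\infty}\frac{J(T_n,\theta_n,v)}{J(T_n,\theta_n,0)}=\frac{A_\theta(v)}{A_\theta(0)}<1,
\]
a contradiction.

The level $\alpha=1$ is elementary. The function $x\mapsto\W(\delta_x,\P^\lambda)=\int|x-y|\,\P^\lambda(dy)$ is convex and equals $1/2$ at $0$ and $1$. As $\W$ is convex in its first argument, $q_N(1,\P^\lambda)\le1/2$. Under $\P=\frac34\delta_0+\frac14\delta_1$, all samples equal $1$ with positive probability, so $q_N(1,\P)\ge3/4$. The left side of \eqref{eq:claim} is thus at least $1/4$ for all $N$ and $\lambda$.

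(ii) Proposition \ref{prop:high} says that $\Delta(\alpha,1)=0$, and Proposition \ref{prop:limit} applies.

(iii) At $\alpha=0$ all the quantiles $q_N$ vanish. For $0<\alpha\le\Pr(\|B\|_\infty\le\epsilon/2)$, \eqref{eq:sup} gives $\Delta(\alpha,0)\le\epsilon/2$, and \eqref{eq:claim} follows. Finally, let $\lambda(\alpha)$ maximise $Q_\alpha(\mu_\lambda)$, with maximum $t$. Then $G_{\mu_{\lambda(\alpha)}}(t)=\alpha\le G_{\mu_\lambda}(t)$ for all $\lambda$. By Lemma \ref{lem:local} and \eqref{eq:sup}, $\lambda(\alpha)\le Ct^2\to0$ as $\alpha\downarrow0$.
\end{proof}

\section{Applications \& outlook}\label{sec:appl}

The confidence regions proposed in \cite[Section 5]{CTW} are unharmed by Theorem \ref{thm:main}(i). Their coverage was stated there only up to an error that is controlled as $\alpha\to1$. At the customary levels $0.95$ and $0.99$ no such error is needed, and the coverage is uniform in the sampling distribution.

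\begin{Cor}
Let $\alpha\in[\alpha_1,1)$ and $k=\frac12\Phi^{-1}(\frac{1+\alpha}2)$. Then
\[
\lim_{N\to\infty}\ \inf_{\P\in\PP}\Pr\big(\W(\hat\P_N,\P)\le kN^{-1/2}\big)=\alpha .
\]
\end{Cor}

\begin{proof}
For each $N$ choose $\P$ within $1/N$ of the infimum. Every subsequence has a further subsequence along which the measures $\mu_\P$ converge to some $\mu$. By \eqref{eq:conv} the probabilities then tend to $G_\mu(k)$, which is at least $\alpha$ by Proposition \ref{prop:high}. For $\P=\P^1$ they tend to $\alpha$.
\end{proof}

The threshold $\alpha_1$ was chosen to keep the proof short. Sz\'ekely and Bakirov \cite{SB} prove the inequality of Lemma \ref{lem:chi} for all $x\ge1.54$. Using their theorem in its place extends Theorem \ref{thm:main}(ii) and the corollary to $\alpha\in[0.79,1)$, with no other change.

By Proposition \ref{prop:limit}, an asymptotically least favourable distribution exists at every level in $(0,1)$. We leave open its form at low levels, the smallest level at which it is the Bernoulli law, and whether any $\P^\lambda$ with $\lambda<1$ is least favourable at some level in $(0,1)$.

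\end{document}
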